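# Positive association of seeded watershed cuts under independent edge noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic watershed cut measures segmentation uncertainty by drawing the edge weights independently at random. Guidance schemes built on it rely on the dependence between distant labels, but even the sign of this dependence appears to be unknown. We prove that the foreground is positively associated, for every finite graph, every choice of foreground and background seeds, and all independent weight distributions. The labels are not monotone in the weights, but they become monotone after a measure-preserving reflection of the noise. The corresponding statement is false for graph cuts and for the random walker. As a consequence, the expected change of belief caused by a query and the expected volume moved by redrawing an edge are each twice a covariance with the foreground volume. Both can be estimated without bias at linear extra cost. Moreover, two deterministic floodings identify exactly the nodes whose label is uncertain.

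## 1 Introduction

A guided segmentation system should ask its user about places where one answer says a lot about the rest of the image. Straehle et al. [1] look for such places with the *stochastic watershed cut*: the seeds stay fixed, the edge weights are drawn independently, and a seeded watershed is computed for each draw. In their experiments, scores that reflect non-local effects clearly outperform a local margin. These scores are heuristics, and the probabilistic theory in [1] concerns one node at a time.

We ask about the joint law of the labels. *Can the news that one node is foreground make another node less likely to be foreground?*

There is reason to expect so. Take a path $s,u,v,t$ with a foreground seed $s$ and a background seed $t$. If the middle edge is the heaviest, then $u$ is foreground and $v$ is background. Lowering that edge turns either $v$ into foreground or $u$ into background, depending on the other two weights. One noise variable thus pushes two labels in opposite directions, and the usual correlation inequalities for monotone functions do not apply.

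Nevertheless, the answer is no. Our results, for two labels and independent noise, are the following.

- The stochastic watershed cut, with or without a background bias, is an increasing function of independent variables. Hence any two increasing properties of the foreground are nonnegatively correlated (Theorem 3.4).
- We obtain exact counterparts of the link and segmentation instabilities of [1]. We also show that a batch of queries never changes the beliefs by more than the sum of its members (Theorems 3.6 and 3.7).
- Every member of the power watershed family with finite exponents $p>0$, $q\ge1$ can have negatively correlated labels, even under arbitrarily weak noise of the type used in [1] (Theorem 4.1).
- Two floodings find all nodes with label probability strictly between 0 and 1 (Corollary 3.5). Yet with any fixed rational bias in favor of the background, approximating these probabilities within a factor 2 is NP-hard (Theorem 4.3).

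## 2 Background and related work

The seeded watershed cut is given by a minimum spanning forest rooted at the seeds [2]. It is the limit $p\to\infty$ of the power watershed family [3], which minimizes

$$\sum_{\{i,j\}\in E} w_{ij}^{\,p}\,|z_i-z_j|^q \tag{1}$$

subject to $z=1$ on foreground seeds and $z=0$ on background seeds. For finite $p$, the choice $q=1$ gives the graph cut and $q=2$ the random walker. In (1) the weights are affinities. Everywhere else in this paper they are boundary strengths.

A preference for the background was introduced in [4], and label-dependent weights also occur in fuzzy connectedness [5]. Other random watersheds draw the seeds [6], or draw a forest from a Gibbs distribution [7]. For random weights, [1] shows that the label probabilities are #P-hard, by a reduction from two-terminal network reliability. That problem now has a fully polynomial randomized approximation scheme, while approximating its complement is #BIS-hard [8].

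Work on correlations in random minimum spanning trees has concentrated on edges. Their correlations have no fixed sign [9], and for non-identical weight laws they admit no universal multiplicative bound [10]. Segment sizes on the complete graph are studied in [11]. We know of no earlier correlation inequality for the labels under general weight laws.

The closest results come from percolation. Harris [12] proved that increasing events are positively correlated. Häggström and Schramm [13] proved positive association for independently colored percolation clusters, and Kahn and Weininger [14] extended this to random-cluster measures with parameter at least 1. The result of [13] on finite graphs is a special case of Theorem 3.4. To see this, give open edges weight 0 and closed edges weight 3. Join every node to both seeds by edges of weight $2-e^{-X}$, with independent exponential $X$ of rate $\alpha$ for the foreground seed and $1-\alpha$ for the background seed. In that special case the clusters do not depend on the colors, whereas in a general watershed the labels compete for territory.

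We borrow several ideas. To our knowledge, reading an edge variable in opposite directions for two colors goes back to the proof in [13]. The principle that an exploration looks at each edge only once is classical [15]. Monotone couplings are standard for the two-type Richardson model [16, 17]. In Theorem 3.6 we adapt the usual treatment of influences of monotone functions [18], and in Theorem 3.7(b) a device of Newman [19].

## 3 Dependence between watershed labels

Section 3.1 fixes the model and Section 3.2 states the main theorem. Sections 3.3 and 3.4 apply it to edges and to queries. The proofs are in the Appendix.

### 3.1 Watershed cuts as floodings

Let $G=(V,E)$ be a finite connected graph with $m$ edges and disjoint nonempty sets of foreground seeds (label 1) and background seeds (label 0). Each edge $\{i,j\}$ gives two arcs, $(i,j)$ with tail $i$ and $(j,i)$ with tail $j$. Ties are broken by a fixed total order on the arcs in which the two arcs of each edge are consecutive.

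**Definition 3.1 (Flooding)** *Every arc $a$ has two priorities $c^1(a),c^0(a)\in\mathbb R\cup\{\infty\}$. Initially only the seeds are labeled. An arc $(i,j)$ is on the frontier if $i$ has a label $x_i$ and $j$ has none. Its current priority is then $c^{x_i}(i,j)$. While some frontier arc has finite current priority, select the lowest one and set $x_j=x_i$. The final sets of nodes with labels 1 and 0 are $R$ and $B$.*

If both priorities of both arcs of each edge $e$ equal $w_e$, this is Prim's algorithm started from the seeds. It therefore returns the watershed cut.

**Definition 3.2 (Stochastic flooding)** *Partition the arcs into blocks, each consisting either of the two arcs of one edge or of arcs with a common tail. Block $k$ has a variable $U_k$, and these are independent and uniform on $(0,1)$. An arc $a$ in block $k$ has priorities $c^l(a)=Q_a^l(U_k)$, where the functions $Q_a^l$ are nondecreasing.*

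The main example is the **stochastic watershed cut with bias $\gamma>0$**. Its blocks are the edges, and $w_e=Q_e(U_e)$, where $Q_e$ is the quantile function of an arbitrary law on $\mathbb R$. The priorities are $c^1=w_e$ and $c^0=\gamma w_e$. The case $\gamma=1$ is the model analyzed in [1]. For positive weights, $\gamma<1$ favors the background.

Another example is marker-based flooding of an image with independent pixel noise. There, all arcs leaving a pixel form a block and have its noisy gray value as priority.

We write $p_v=P(x_v=1)$.

### 3.2 Monotonicity via reflected noise

In any run, the arcs of a block that ever appear on the frontier have the same tail. For an edge block this holds because $(i,j)$ can appear only if $i$ is labeled while $j$ is not, which rules out $(j,i)$.

**Definition 3.3 (Reflected noise)** *Put $\sigma_k=-1$ if block $k$ appears on the frontier with a tail of label 0, and $\sigma_k=+1$ otherwise. The reflected noise is*

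$$\xi_k=\sigma_k(1-2U_k).$$

*For a vector $\eta$ with entries in $(-1,1)$, the mirrored flooding at $\eta$ gives an arc $a$ in block $k$ the priorities*

$$c^1(a)=Q_a^1\!\left(\tfrac{1-\eta_k}{2}\right),\qquad c^0(a)=Q_a^0\!\left(\tfrac{1+\eta_k}{2}\right).$$

*Its result is denoted by $(\tilde R(\eta),\tilde B(\eta))$.*

A large $\xi_e$ thus means either a low edge reached first by the foreground, or a high edge reached first by the background. The sign $\sigma_e$ can depend on weights anywhere in the graph.

**Theorem 3.4 (Positive association)** *In every stochastic flooding:*

*(a) The variables $\xi_k$ are independent and uniform on $(-1,1)$, and $(R,B)=(\tilde R(\xi),\tilde B(\xi))$.*

*(b) If $\eta\le\eta'$ coordinatewise, then $\tilde R(\eta)\subseteq\tilde R(\eta')$ and $\tilde B(\eta)\supseteq\tilde B(\eta')$.*

*(c) If $f$ and $g$ are nondecreasing in $R$ and nonincreasing in $B$, then*

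$$\operatorname{Cov}\big(f(R,B),g(R,B)\big)\ge0 .$$

In particular $\operatorname{Cov}(x_u,x_v)\ge0$ for all nodes of a stochastic watershed cut, which answers our question. For an unbiased cut with more labels, the theorem applies to each single segment after merging the other labels.

**Corollary 3.5 (Extreme segmentations)** *Suppose all priorities are finite. The sets $R^\pm=\tilde R(\pm\lambda,\dots,\pm\lambda)$ do not depend on $\lambda<1$ once $\lambda$ is close enough to 1. Always $R^-\subseteq R\subseteq R^+$, and both extremes occur with positive probability. Hence $0<p_v<1$ if and only if $v\in R^+\setminus R^-$.*

The experiments in [1] use $w_e\sim\mathrm{Unif}(\bar w_e,(1+\beta)\bar w_e)$. For this noise, a mirrored flooding at a constant vector is a noise-free cut with a modified bias. So $R^+$ is the noise-free foreground at a bias just below $\gamma(1+\beta)$, and $R^-$ is the one at a bias just above $\gamma/(1+\beta)$. The uncertain zone can be found without sampling.

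### 3.3 Exact link instability

In Sections 3.3 and 3.4 we consider a stochastic watershed cut with any bias. Each node has a size $\mu_v>0$, such as its number of voxels, and the foreground volume is $\mathrm{Vol}=\sum_v\mu_vx_v$.

The link instability of [1] ranks edges by counting minimal exchanges. We measure their effect directly. Let $J_e(v)$ be the probability that $x_v$ changes when $w_e$ alone is redrawn. Then $\Lambda_e=\sum_v\mu_vJ_e(v)$ is the expected volume that changes label.

**Theorem 3.6 (Links)**

*(a) $J_e(v)=2\operatorname{Cov}(\xi_e,x_v)$ and $\Lambda_e=2\operatorname{Cov}(\xi_e,\mathrm{Vol})$.*

*(b) We have*

$$\tfrac34\sum_eJ_e(v)^2\le p_v(1-p_v)\le\tfrac12\sum_eJ_e(v),\qquad \tfrac34\sum_e\Lambda_e^2\le\operatorname{Var}(\mathrm{Vol}).$$

*(c) $\operatorname{Cov}(x_u,x_v)\ge\frac14\max_eJ_e(u)J_e(v)$. The labels $x_u$ and $x_v$ are independent if and only if this maximum is zero.*

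The upper bound on $p_v(1-p_v)$ is the Efron–Stein inequality. The lower bound uses the reflection. It shows that at most $1/(3\varepsilon^2)$ edges have $J_e(v)\ge\varepsilon$, however large the graph is. It also gives $\sum_eJ_e(v)\le\sqrt{m/3}$.

### 3.4 Exact value of a query

Suppose the user's answers follow the model. Asking for the labels $x_A$ of a set $A$ of nodes then changes the beliefs, in expectation, by

$$I(A)=\sum_u\mu_u\,E\,\big|P(x_u=1\mid x_A)-p_u\big| .$$

For a general random labeling, the values $I(v)=I(\{v\})$ involve the absolute values of all pairwise covariances. Two queries can also be informative together although neither is alone, as when a third label is their parity. Neither difficulty arises for the watershed.

To compare $I(v)$ with the estimator of [1], fix an unseeded node $v$. Let $l^*$ be its most probable label and $p^*\ge\frac12$ the probability of $l^*$. Let $y$ be the segmentation of $G-v$ under the same weights and bias as $x$, where $v$ and all nodes cut off from the seeds receive $l^*$. Put $D_v=\sum_u\mu_u\mathbf 1\{x_u\ne y_u\}$.

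**Theorem 3.7 (Queries)**

*(a) $I(v)=2\operatorname{Cov}(x_v,\mathrm{Vol})$.*

*(b) For every fixed nonempty set $A$, $\ \max_{v\in A}I(v)\le I(A)\le\sum_{v\in A}I(v)$.*

*(c) For unseeded $v$, $\ I(v)\ge2p^*\,E\big[D_v\mathbf 1\{x_v\ne l^*\}\big]$.*

Take $\gamma=1$ and unit sizes, and let $T^v$ be the subtree below $v$. The segmentation instability of [1] sums $|T^v|$ over the trials in which $v$ has a losing label. Deleting $v$ removes no other edge from the minimum spanning forest than those at $v$, so every node counted by $D_v$ lies in $T^v$. Part (c) therefore justifies that heuristic as a lower bound on $I(v)$, provided one counts only the descendants whose label depends on the presence of $v$.

This proviso is needed. Join $v$ to the foreground seed with weight 3. Join a hub with $N$ pendant nodes to the background seed with weight 2. The edges from $v$ to the hub and to the background seed have weights 0 and 1, respectively, each with probability $1/4$, and weight 4 otherwise. Then $p_v=9/16$ and $E[|T^v|\mathbf 1\{x_v\neq l^*\}]\ge N/16$. But all other labels are deterministic, so $I(v)\le1/2$.

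**Algorithm 3.4.1 Query values and link instabilities**

1. For $t=1,\dots,t_{\max}$, with $t_{\max}\ge2$, draw the noise and flood. Store $x^t$, $\xi^t$ and $\mathrm{Vol}^t$.
2. Let $d^t$ be $\mathrm{Vol}^t$ minus the mean volume over the trials.
3. Return $\hat I(v)=\frac{2}{t_{\max}-1}\sum_tx_v^td^t$ and $\hat\Lambda_e=\frac{2}{t_{\max}-1}\sum_t\xi_e^td^t$.

By Theorems 3.6(a) and 3.7(a), all these estimates are unbiased. Beyond the floodings, the work is $O(m)$ per trial.

## 4 Limits

### 4.1 Graph cuts and the random walker

Positive association does not follow merely from an algorithm's preference for equal labels on adjacent nodes.

**Theorem 4.1** *Fix finite $p>0$ and $q\ge1$, and any $\beta>0$. Label a node foreground when the minimizer of (1) exceeds $1/2$ there. There is a graph with three unseeded nodes and independent weights $w_e\sim\mathrm{Unif}(\bar w_e,(1+\beta)\bar w_e)$ in which two labels have negative covariance.*

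### 4.2 Stronger forms of dependence

Association can be lost under conditioning. Let $a$ and $b$ be adjacent to both seeds, let $v$ be adjacent to $a$ and $b$ only, and take i.i.d. continuous weights without bias. Given $x_v=1$, the pair $(x_a,x_b)$ can be $(1,0)$ or $(0,1)$ but not $(0,0)$, so its conditional covariance is negative. The FKG lattice condition [20] is preserved by such conditioning, so it fails for the watershed. Placing a *seed* at $v$, in contrast, gives another stochastic watershed cut. Theorem 3.4 therefore applies anew for every set of seeds.

For general floodings, Theorem 3.4 has a converse.

**Proposition 4.2** *Let $f_1,\dots,f_s$ be nondecreasing Boolean functions of finitely many independent bits. If the priorities may depend freely on the label, there is a stochastic flooding in which the labels of some $s$ nodes have the joint law of $(f_1,\dots,f_s)$.*

### 4.3 Small probabilities

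Corollary 3.5 decides whether $p_v$ is positive. With a bias, its size is hard even to approximate.

**Theorem 4.3** *Fix a rational $\gamma\in(0,1)$. For the stochastic watershed cut with bias $\gamma$, it is NP-hard to approximate $p_v$ within a factor 2. This holds even if every weight is constant or uniform on two values.*

We do not know whether the same is true for $\gamma=1$.

## 5 Conclusion

Reflecting the noise wherever the background arrives first turns the stochastic watershed cut into a monotone function of independent variables. Its labels are therefore positively associated, which sets it apart from graph cuts and the random walker. Because non-local effects cannot cancel, the foreground volume suffices to measure the influence of every node and every edge. We have not tested the resulting estimators on images, and their value for real users will depend on the quality of the noise model.

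## 6 Appendix

### 6.1 General

We use two standard facts about bounded functions of finitely many independent real random variables.

- **Harris' inequality** [12, 21]. Two coordinatewise nondecreasing functions have nonnegative covariance.
- **Efron–Stein inequality** [22]. We have $\operatorname{Var}f\le\frac12\sum_kE(f-f^{(k)})^2$, where $f^{(k)}$ is the value after redrawing variable $k$.

The *history* of a flooding is its sequence of selected arcs. A history $\pi$ determines the labels and the frontier at every step. Call a priority $c^l(i,j)$ *consulted* in $\pi$ if $x_i=l$ and $(i,j)$ is on the frontier at some time.

A flooding has history $\pi$ exactly when each arc of $\pi$ is, at its step, the lowest frontier arc and has finite priority, and no frontier arc of finite priority remains at the end. Hence:

(∗) *Whether a flooding has history $\pi$ depends only on the priorities consulted in $\pi$.*

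**Lemma 6.1 (Comparison)** *Consider two floodings with the same seeds and with priorities $c$ and $\hat c$. If $\hat c^1\le c^1$ and $\hat c^0\ge c^0$ on all arcs, then $\hat R\supseteq R$ and $\hat B\subseteq B$.*

**Proof** Call $(c^l(a),a)$ the $l$-key of $a$, and order keys lexicographically. The flooding always selects the frontier arc with the least current key. Let $t_1<\dots<t_N$ be all keys with finite priority that occur in either flooding.

Consider the first flooding. Let $(R_0,B_0)$ be the seed sets, and let $(R_k,B_k)$ be the state at the first moment when no frontier key is at most $t_k$. Then $(R_N,B_N)=(R,B)$. We claim:

- $R_k$ is the set of nodes reachable from $R_{k-1}$ by directed paths that avoid $B_{k-1}$ and whose 1-keys are at most $t_k$.
- $B_k$ is the set of nodes reachable from $B_{k-1}$ by directed paths that avoid $R_{k-1}$ and whose 0-keys are at most $t_k$.

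In state $(R_{k-1},B_{k-1})$ all frontier keys are at least $t_k$. At most one equals $t_k$, because a key identifies its arc. If none does, nothing changes and both claims hold.

Otherwise assume, by symmetry, that this arc has a foreground tail. All background frontier keys then exceed $t_k$, and growth of the foreground creates no new background frontier arcs. So only the foreground grows, along arcs of 1-key at most $t_k$, until no such arc leads to an unlabeled node. This is the first claim. The second holds because both of its sides equal $B_{k-1}$.

The same recursion holds for the second flooding. Suppose $\hat R_{k-1}\supseteq R_{k-1}$ and $\hat B_{k-1}\subseteq B_{k-1}$. Then every path admitted for $R_k$ is admitted for $\hat R_k$, and every path admitted for $\hat B_k$ is admitted for $B_k$. Induction on $k$ completes the proof. ∎

### 6.2 Reflected noise

**Proof of Theorem 3.4** (a) Let $K$ be the number of blocks. A history $\pi$ determines the signs $\sigma_k(\pi)$. Define

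$$\Phi_\pi:(0,1)^K\to(-1,1)^K,\qquad \Phi_\pi(U)_k=\sigma_k(\pi)(1-2U_k).$$

This is a bijection that carries uniform measure to uniform measure.

Let $\eta=\Phi_\pi(U)$. If $\pi$ consults a foreground priority in block $k$, then $\sigma_k(\pi)=1$ and $(1-\eta_k)/2=U_k$. If it consults a background priority there, then $\sigma_k(\pi)=-1$ and $(1+\eta_k)/2=U_k$. So the original flooding at $U$ and the mirrored flooding at $\eta$ agree on all priorities consulted in $\pi$.

Let $\Omega_\pi$ be the set of $U$ at which the original flooding has history $\pi$. Let $\tilde\Omega_\pi$ be the set of $\eta$ at which the mirrored flooding has history $\pi$. By (∗), $U\in\Omega_\pi$ if and only if $\Phi_\pi(U)\in\tilde\Omega_\pi$.

The finitely many sets $\Omega_\pi$ partition $(0,1)^K$, and the sets $\tilde\Omega_\pi$ partition $(-1,1)^K$. On $\Omega_\pi$ we have $\xi=\Phi_\pi(U)$. Hence $U\mapsto\xi$ is a bijection that preserves both the uniform measure and the history. This proves (a).

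(b) Increasing $\eta$ can only lower foreground priorities and raise background priorities. Apply Lemma 6.1.

(c) By (a) and (b), $f(R,B)$ and $g(R,B)$ are nondecreasing functions of the independent variables $\xi_k$. Apply Harris' inequality. ∎

**Proof of Corollary 3.5** The set $\tilde R(\lambda,\dots,\lambda)$ grows with $\lambda$. Since $V$ is finite, it equals a fixed set $R^+$ for all $\lambda\in[\lambda_0,1)$, for some $\lambda_0<1$. Every value of $\xi$ lies below one of these constant vectors, so $R\subseteq R^+$. Equality holds on the event that all $\xi_k\ge\lambda_0$, which has positive probability. The argument for $R^-$ is symmetric. ∎

### 6.3 Link instability

Let $\zeta$ be uniform on $(-1,1)$. If $h$ is nondecreasing with values in $\{0,1\}$ and $Eh(\zeta)=\theta$, then

$$E[\zeta h(\zeta)]=\tfrac12\int_{1-2\theta}^1s\,ds=\theta(1-\theta). \tag{2}$$

**Proof of Theorem 3.6** (a) Fix all noise variables except $U_e$. The flooding does not depend on $U_e$ until an arc of $e$ appears on the frontier, so $\sigma_e$ does not depend on $U_e$.

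If $\sigma_e=1$, the background priorities of $e$ are never consulted. By (∗) we may replace them by a constant, and Lemma 6.1 then shows that $x_v$ is nonincreasing in $U_e$. If $\sigma_e=-1$, the same argument shows that $x_v$ is nondecreasing in $U_e$. In both cases $x_v$ is a nondecreasing function of the uniform variable $\xi_e$.

Let $\theta$ be the conditional mean of $x_v$. Redrawing $U_e$ changes $x_v$ with conditional probability $2\theta(1-\theta)$. Averaging and using (2) gives $J_e(v)=2E[\xi_ex_v]=2\operatorname{Cov}(\xi_e,x_v)$. Multiplying by $\mu_v$ and summing gives the formula for $\Lambda_e$.

(b) By Theorem 3.4(a), the variables $\sqrt3\,\xi_e$ are centered and orthonormal. Bessel's inequality gives $3\sum_e\operatorname{Cov}(\xi_e,f)^2\le\operatorname{Var}f$. Take $f=x_v$ and $f=\mathrm{Vol}$, and use (a). The remaining bound is the Efron–Stein inequality.

(c) Now regard the labels as nondecreasing functions of $\xi$. Let $\theta_u$ be the conditional mean of $x_u$ given all coordinates of $\xi$ except $\xi_e$. By (2) and (a), $E[\theta_u(1-\theta_u)]=J_e(u)/2$. Define $\theta_v'$ in the same way for $v$, but from an independent copy of those coordinates. Then

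$$\begin{aligned}\operatorname{Cov}(x_u,x_v)&\ge\operatorname{Cov}\big(E[x_u\mid\xi_e],E[x_v\mid\xi_e]\big)\\&=E\big[\min(\theta_u,\theta_v')-\theta_u\theta_v'\big]\\&\ge E\big[\theta_u(1-\theta_u)\,\theta_v'(1-\theta_v')\big]=\tfrac14J_e(u)J_e(v).\end{aligned}$$

The first line is Harris' inequality applied conditionally on $\xi_e$. The second holds because each conditional mean is a mixture of threshold functions of $\xi_e$. The third uses $\min(\theta,\theta')-\theta\theta'=\min(\theta,\theta')\,(1-\max(\theta,\theta'))$.

So independence forces the maximum to vanish. Conversely, the Efron–Stein inequality, applied conditionally, shows that $x_u$ is almost surely a function of the weights with $J_e(u)>0$. The same holds for $x_v$. If the maximum vanishes, these two sets of weights are disjoint, and the labels are independent. ∎

### 6.4 Value of a query

**Proof of Theorem 3.7** (a) For binary $x_v$ we have $E|P(x_u=1\mid x_v)-p_u|=2|\operatorname{Cov}(x_u,x_v)|$. Theorem 3.4 removes the absolute value. Multiply by $\mu_u$ and sum over $u$.

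(b) The lower bound is Jensen's inequality. For the upper bound fix $u$, and let $h(x_A)$ be the indicator of $P(x_u=1\mid x_A)>p_u$. Then

$$E|P(x_u=1\mid x_A)-p_u|=2\operatorname{Cov}(x_u,h(x_A)).$$

Since $h$ takes values in $\{0,1\}$, the function $\sum_{v\in A}x_v-h(x_A)$ is nondecreasing. By Theorem 3.4 its covariance with $x_u$ is nonnegative. Thus $\operatorname{Cov}(x_u,h(x_A))\le\sum_{v\in A}\operatorname{Cov}(x_u,x_v)$. Multiply by $2\mu_u$, sum over $u$, and use (a).

(c) Set both priorities of all arcs leaving $v$ to $\infty$. This defines another stochastic flooding, with result $(R',B')$. It agrees with the original until $v$ is labeled, so $x_v=\mathbf 1\{v\in R'\}$. On the other nodes it is the flooding of $G-v$.

For $u\ne v$ we therefore have $y_u=\mathbf 1\{u\in R'\}$ if $l^*=0$, and $y_u=\mathbf 1\{u\notin B'\}$ if $l^*=1$. The value $y_v$ is constant. Theorem 3.4 for the new flooding gives

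$$\operatorname{Cov}(y_u,x_v)\ge0\quad\text{for all }u. \tag{3}$$

Next we show that $x_u\ne y_u$ implies $x_u=x_v$. Suppose $x_v=1$. The background priorities of the arcs leaving $v$ are then not consulted, so by (∗) we obtain $(R',B')$ by raising foreground priorities only. Lemma 6.1 gives $B'\supseteq B$. Hence $x_u=0$ implies $y_u=0$. The case $x_v=0$ is symmetric.

Combining this with (3),

$$\operatorname{Cov}(x_u,x_v)\ge E[(x_u-y_u)(x_v-p_v)]=E\big[\mathbf 1\{x_u\ne y_u\}\,|x_v-p_v|\big].$$

When $x_v\ne l^*$ we have $|x_v-p_v|=p^*$. Multiply by $2\mu_u$, sum over $u$, and use (a). ∎

### 6.5 Limits

**Proof of Theorem 4.1** Call $w_e^p$ the coefficient of $e$, and put $\kappa^+=(1+\beta)^p$. The unseeded nodes are $a,u,v$. The edges $au$ and $av$ have $\bar w=1$. Their coefficients $\kappa_u,\kappa_v$ thus have a positive density on $(1,\kappa^+)$.

For the moment, join $a$ to the foreground with a deterministic coefficient $\alpha$. Join each of $u,v$ to the background with a deterministic coefficient $\delta$. We choose $\alpha$ and $\delta$ so that each of $u,v$ is foreground with positive probability, but almost surely not both.

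*Case $q=1$.* Take $1<\delta<\kappa^+$ and $1+\delta<\alpha<2\delta$. The best cut with $a$ in the background costs $\alpha$ and puts $u$ and $v$ there too. The best cut with $a$ in the foreground costs $\min(\kappa_u,\delta)+\min(\kappa_v,\delta)$. Almost surely the minimum cut is unique, and it is then the unique minimizer of (1). So $u$ is foreground exactly when $\kappa_u>\delta$ and $\kappa_v<\alpha-\delta$, and symmetrically for $v$. Since $1<\alpha-\delta<\delta$, these events have positive probability and are disjoint.

*Case $q>1$.* Take $\delta=1$, and put $r=1/(q-1)$ and $g(\kappa)=(1+\kappa^{-r})^{-1/r}$. The function $g$ is strictly increasing. Write $g_u=g(\kappa_u)$ and $g_v=g(\kappa_v)$.

Minimizing over $z_u$ gives $z_u=g_u^rz_a$, and the branch through $u$ then has energy $g_uz_a^q$. Minimizing $\alpha(1-z_a)^q+(g_u+g_v)z_a^q$ over $z_a$ yields

$$z_u=\frac{\alpha^r}{(\alpha/g_u)^r+(1+g_v/g_u)^r}.$$

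This is strictly increasing in $\kappa_u$, strictly decreasing in $\kappa_v$, and increasing along the diagonal $\kappa_u=\kappa_v$. At the corner $\kappa_u=\kappa_v=\kappa^+$ it runs from 0 to $g(\kappa^+)^r>1/2$ as $\alpha$ runs from 0 to $\infty$. Choose $\alpha$ so that it equals $1/2$ at this corner.

If $\kappa_u\le\kappa_v$, then $z_u\le1/2$. By symmetry, $u$ and $v$ are never both foreground. Near $(\kappa_u,\kappa_v)=(\kappa^+,1)$ we have $z_u>1/2$, so $u$ is foreground with positive probability, and so is $v$. Also $P(z_u=1/2)=P(z_v=1/2)=0$.

In both cases $\operatorname{Cov}(x_u,x_v)<0$. Moreover, for almost every $(\kappa_u,\kappa_v)$, the two labels are unchanged by small perturbations of the three deterministic coefficients.

Finally, replace each deterministic edge by $N$ independent noisy edges to distinct seeds of the same label. Give them equal $\bar w$, chosen so that the expected sum of their coefficients is the old coefficient. By the law of large numbers, the law of $(x_u,x_v)$ converges to the one above as $N\to\infty$. Its covariance is therefore negative for large $N$. ∎

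**Proof of Proposition 4.2** Take a circuit of AND and OR gates that computes the functions, with seeds serving as constants. Give every input bit and every gate a node.

Join each input node to a background seed with priority 1. Join it to a foreground seed with priority 0 if its bit is 1, and priority 2 otherwise. Number the gates $d=1,2,\dots$ in topological order. Join gate $d$ to its inputs by edges with $(c^1,c^0)=(2d+1,2d+2)$ for OR, and $(c^1,c^0)=(2d+2,2d+1)$ for AND.

The input nodes are labeled first, by their bits. By induction the gates are then labeled in order. An OR gate receives label 1 exactly when one of its inputs has label 1. An AND gate receives label 0 exactly when one of its inputs has label 0. ∎

**Proof of Theorem 4.3** We reduce from minimum set cover. Let $C_1,\dots,C_n$ cover $\{1,\dots,N\}$, and let $\mathrm{opt}$ be the least size of a subcover. Fix rationals $1<h<b<1/\gamma$ and $W>b/\gamma$. A *coin* is an edge with weight uniform on $\{1,W\}$.

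The graph has nodes $j_0,\dots,j_N$, where $j_0$ is the only foreground seed and $v=j_N$. It also has a node $z_i$ for each set and a node $y_{ki}$ for each $k\in C_i$. The edges are as follows.

- Coins $j_{k-1}y_{ki}$ and $y_{ki}j_k$, called path edges. Let $M$ be their number.
- Edges $y_{ki}z_i$ of weight $b$.
- Coins from each $z_i$ to $L=M+n+3$ background seeds. Set $i$ is *chosen* if all these coins have weight $W$, which has probability $2^{-L}$.
- An edge of weight $h/\gamma$ from $v$ to a background seed. Its background priority is $h$.

*Upper bound.* Until $v$ is labeled, only arcs of priority at most $h$ are selected. During this time the foreground can use only path edges of weight 1. So if $x_v=1$, then for each $k$ some $y_{ki}$ is foreground.

Before the foreground moves at all, the background exhausts its frontier arcs of priority below 1. Since $\gamma<\gamma b<1$, it takes $z_i$ and all $y_{ki}$ for every set $i$ that is not chosen. Hence $x_v=1$ implies that the chosen sets form a cover. This gives $p_v\le2^n2^{-L\cdot\mathrm{opt}}$.

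*Lower bound.* Fix an optimal cover and a path $j_0,y_{1i_1},j_1,\dots,y_{Ni_N},j_N$ with all $i_k$ in that cover. Consider the event that all sets of the cover are chosen, the edges of this path have weight 1, and all other path edges have weight $W$. It has probability $2^{-M}2^{-L\cdot\mathrm{opt}}$.

Let $X$ consist of all $j_k$, together with $z_i$ and all $y_{ki}$ for $i$ in the cover. On this event every arc entering $X$ has background priority above 1. The foreground therefore reaches $v$ along the path before the background enters $X$. Thus $p_v\ge2^{-M}2^{-L\cdot\mathrm{opt}}$.

If $\hat p$ is within a factor 2 of $p_v$, then

$$L\cdot\mathrm{opt}-n-1\le-\log_2\hat p\le L\cdot\mathrm{opt}+M+1 .$$

These intervals are disjoint for different values of $\mathrm{opt}$, so $\hat p$ determines $\mathrm{opt}$. ∎
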